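# Minimax limits of feature selection in Gaussian functional feature regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized functional feature regression links a response to $d$ linear features of $K$ principal component scores, of which only $s$ are active. We determine how well the active part can be recovered when the eigenbasis is unknown. The curves are Gaussian, $s>d$ are fixed, $K\to\infty$ with $K=o(n)$, and the features satisfy nondegeneracy conditions. Suppose that all log-eigenvalues are at least $\gamma=O(1/K)$ apart and the active ones at least $\delta$ apart, and put $\eta=\min\{(n\gamma)^{-1},(K/n)^{1/2}\}$. We prove the lower bound
$$\min\Big\{1,\ \frac{1}{\sqrt n\,\delta}\Big(1+\frac{\eta}{\delta}\Big)^{2(s-d)}\Big\}$$
for estimating the active loadings, up to signs and a rotation of the features. It is attained from fully observed curves whenever $\max(\eta,\delta)\ge n^{-1/2+\nu}$ for some $\nu>0$. Under the same conditions, we obtain the optimal rate for the active scores and the threshold for counting them. There is a polynomially wide regime in which the loadings are consistently estimable although the scores they multiply are not. The main lower bound uses loop equations to control the Fisher information of a rotation-invariant experiment.

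*Key words and phrases:* Eigengap, Functional principal component analysis (FPCA), Loop equation, Minimax lower bound, Supervised dimension reduction.

## 1. Introduction

The principal components that explain most of the variation in a random curve need not be those that explain a response. Zhong et al. (preprint) address this with the generalized functional feature regression (GFFR) model. The response depends on the score vector $u\in\mathbb R^K$ through $Hu$, where the $d\times K$ matrix $H$ has only $s$ nonzero columns. Under the gap condition $\lambda_k-\lambda_{k+1}\gtrsim k^{-c_0-1}$, they state selection consistency and rates for the scores and for the matrix $H_1$ of nonzero columns. Their rates contain the term $K^{c_0+3}/\sqrt n$, and they require $K=O(n^\varrho)$ with $\varrho<1/(2c_0+6)$. We ask how far such results can be improved.

Without a response, the limits of FPCA are well understood. For polynomially decaying eigenvalues, the optimal error for the $k$th eigenfunction is of order $k/\sqrt n$ (Wahl, 2022), and Yan and Yao (2026) give sharp rates for discretely observed curves. Koltchinskii et al. (2020) estimate linear functionals of an eigenvector efficiently when its eigenvalue is separated from the rest of the spectrum. That a response singles out a few relevant components is the idea behind partial least squares and envelopes (Helland, 1990; Cook et al., 2013). To our knowledge, minimax rates are not available for active components surrounded by inactive ones from which FPCA cannot separate them.

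We obtain such rates for Gaussian curves and fixed $s>d$, under the conditions of Sections 2.1 and 3. The upper bounds use fully observed curves. To describe the outcome, let the relative eigengaps be at least of order $1/K$, as under polynomial decay. Let the active eigenvalues be at least $\Delta$ such gaps apart, and suppose that $n^{1/2+\nu}\le K=o(n)$. With $\Gamma=K^2/n$ and $q=s-d$, the thresholds are as follows.

| Target | Threshold for $\Delta$ | Value when $s=3$, $d=2$ |
|---|---|---|
| Active scores | $\Gamma$ | $\Gamma$ |
| Active loadings $H_1$, up to rotation and signs | $\Gamma^{1-1/(4q+2)}$ | $\Gamma^{5/6}$ |
| Number of active scores | $\Gamma^{1-1/(4q)}$ | $\Gamma^{3/4}$ |

Uniform consistency is possible when $\Delta$ is of larger order than the threshold, and impossible below a small multiple of it. The ranks of the active components cannot be recovered anywhere in this range. The last column uses the dimensions fitted in both applications of Zhong et al.

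Several ingredients come from earlier work. Our estimator follows the contour-integral method of Mestre (2008), and its analysis uses a Gaussian version of the anisotropic laws of Knowles and Yin (2017), which we prove in the form needed. Kong and Valiant (2018) estimate moments of the spectral measure of a regression vector. The exponents arise from moment matching, as they do for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020).

The mixture lower bounds do not transfer, because mixing over a common unknown eigenbasis makes the observations dependent. Our main step, Lemma 1, bounds the information in the mixed experiment directly. It uses loop equations, a standard tool for matrix integrals (Collins et al., 2009).

Section 2 gives the model and the estimators. Section 3 states the bounds, and Section 4 discusses their scope. All proofs are in the Supplementary Material, which follows Section 4.

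## 2. Model and Estimation

### 2.1 Model

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. We observe $n$ independent copies of $(Z,Y)$, where
$$Z=\sum_{k=1}^K\lambda_k^{1/2}u_k\varphi_k,\qquad u\sim N(0,I_K).\tag{2.1}$$
The eigenvalues $\lambda_1>\dots>\lambda_K>0$ and the orthonormal, possibly vector-valued functions $\varphi_k$ are unknown. The law of $Y$ given $Z$ depends only on $f=Hu\in\mathbb R^d$, and
$$E(Y\mid f)=g\Big\{\sum_{j=1}^d\psi_j(f_j)\Big\}.\tag{2.2}$$
The rows of $H$ are orthogonal in the GFFR model. Absorbing their lengths into the $\psi_j$, we take $HH'=I_d$.

Let $\mathcal A=\{k_1<\dots<k_s\}$ index the nonzero columns of $H$, and let $H_1$ consist of these columns. Put $x_k=\log\lambda_k$ and $\Lambda=\mathrm{diag}(\lambda_k)$. The class $\mathcal P_s$ consists of the models with $|\mathcal A|=s$ that satisfy the following conditions.

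**(B1)** $|x_k-x_l|\ge\gamma$ for all $k\ne l$, and $|x_k-x_l|\ge\delta$ for distinct $k,l\in\mathcal A$.

**(B2)** $|H_{\cdot k}|\ge c_*$ for $k\in\mathcal A$.

**(B3)** For a known function $\tau$ with $|\tau|\le1$, the moments $m_1=E\{\tau(Y)f\}$ and $M_2=E\{\tau(Y)(ff'-I)\}$ satisfy $m_1m_1'+M_2^2\succeq c_*I_d$.

Condition (B3) is a coverage condition of the kind used for principal Hessian directions (Li, 1992). We assume that some law of $Y$ given $f$ satisfies (2.2) and (B3). For small $c_*$, one example is a binary response with $\tau(Y)=Y$ and $E(Y\mid f)=1/2+(2d)^{-1}\sum_j\cos f_j$.

We measure the error in the loadings by
$$L_H=\min_{\mathsf O,D_\pm}\|\hat H_1-\mathsf OH_1D_\pm\|,$$
where $\mathsf O$ is orthogonal and $D_\pm$ is a diagonal sign matrix. This loss dominates the error in each column norm, which is the measure of a score's importance in the GFFR model. Scores are estimated by linear functionals $\langle\hat\chi_j,\cdot\rangle$, with loss
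$$L_u=\max_{j\le s}\min_\pm\big[E\{(\langle\hat\chi_j,Z\rangle\mp u_{k_j})^2\mid\text{data}\}\big]^{1/2},$$
where $Z$ is a new curve.

### 2.2 Estimation

We estimate the matrix-valued spectral measure
$$\mu(F)=HF(\log\Lambda)H'=\sum_{k\in\mathcal A}F(x_k)H_{\cdot k}H_{\cdot k}'$$
and then fit its atoms. For a large absolute constant $C_0$, put
$$\eta=\min\{(n\gamma)^{-1},(K/n)^{1/2}\},\qquad h=\max(C_0\eta,\delta).$$

Fully observed curves reveal their $K$-dimensional span almost surely. Let $\xi_i\in\mathbb R^K$ be their coordinates in an orthonormal basis of it. The procedure does not depend on this basis, so in its analysis we take $\xi_i=\Lambda^{1/2}u_i$. Split the sample into four equal batches. For the estimators and their analysis, $n$ denotes the batch size, which changes only constants.

**Feature directions.** For batch $j=1,2,3$, let $S_j$ be the sample second-moment matrix. Compute sample versions $\hat m_1,\hat M_2$ of the moments in (B3), with $S_j^{-1/2}\xi$ in place of $f$. Let the columns of $E_j$ be a uniformly random orthonormal basis of the leading $d$-dimensional eigenspace of $\hat m_1\hat m_1'+\hat M_2^2$. Set $\hat\Theta_j=S_j^{1/2}E_j$, or $\hat\Theta_j=0$ if that eigenspace is not unique.

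Let $S$ be the second-moment matrix of batch 4, and put $\hat\Upsilon_{jk}=(1-K/n)\hat\Theta_j'S^{-1}\hat\Theta_k$. Let $\hat\Upsilon$ be the symmetric part of $\hat\Upsilon_{21}\hat\Upsilon_{31}^{-1}\hat\Upsilon_{32}$, and define
$$B_1=\hat\Theta_1\hat\Upsilon_{21}^{-1}\hat\Upsilon^{1/2},\qquad B_2=\hat\Theta_2\hat\Upsilon^{-1/2}.$$

**Spectral measure.** Let $\mathcal F(x_0)$ be the set of entire functions $F$, real on the real line, such that
$$|F(\zeta)|\le \exp(-|\mathrm{Re}\,\zeta-x_0|/h)\quad\text{for }|\mathrm{Im}\,\zeta|\le2h.$$
For $z=e^{x+ih}$, put $\hat\alpha=1-n^{-1}\mathrm{tr}\{S(S-z)^{-1}\}$ and $\hat\zeta=x+ih-\log\hat\alpha$. For $F$ a real multiple of a member of $\mathcal F(x_0)$, define
$$T(F)=\frac1\pi\,\mathrm{Im}\int_{x_0-\log n}^{x_0+\log n}F(\hat\zeta)\,\hat\alpha\,(S-z)^{-1}\frac{d\hat\zeta}{dx}\,dx,\qquad\tilde\mu(F)=B_1'T(F)B_2.\tag{2.3}$$

**Loadings.** A *candidate of size* $s'$ is a map $\mu^*(F)=\sum_{j\le s'}F(y_j)\beta_j\beta_j'$ with $y_j-y_{j+1}\ge\delta$, $|\beta_j|\ge c_*$ and $\sum_j\beta_j\beta_j'=I_d$. Put
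$$\hat\phi(x)=\mathrm{tr}\{\hat\Theta_1'(S+e^x)^{-1}\hat\Theta_1\},\qquad\hat{\mathcal X}=\{x:\hat\phi(x)-\hat\phi(x+1)\ge c_*^2/5\},$$
$$\mathcal D(\mu^*)=\sup_{x_0\in\hat{\mathcal X}}\ \sup_{F\in\mathcal F(x_0)}\|\tilde\mu(F)-\mu^*(F)\|.$$
Let $\hat\mu$ minimize $\mathcal D$, to within $1/n$, over candidates of size $s$. Set $\hat H_1=(\hat\beta_1,\dots,\hat\beta_s)$. If a step is undefined, take any candidate.

**Scores.** Given a candidate and an index $j$, choose a set $I_j\ni j$ of $d$ indices maximizing $|\det(\beta_l:l\in I_j)|$. Define $a_j\in\mathbb R^d$ by $a_j'\beta_l=1_{\{l=j\}}$ for $l\in I_j$, and put
$$\pi_j(\zeta)=e^{-(\zeta-y_j)^2/h^2}\prod_{l\notin I_j}\frac{\zeta-y_l}{y_j-y_l}.$$
Then
$$\pi_j(y_l)\,a_j'\beta_l=1_{\{l=j\}}\quad\text{for every }l.\tag{2.4}$$
Applying this to $\hat\mu$, we set $\hat\chi_j=T(\hat\pi_j)B_2\hat a_j$, with $x_0=\hat y_j$.

## 3. Theoretical properties

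We use the following asymptotic conditions. The second is needed only for the upper bounds.

**(B4)** The integers $d\ge1$ and $q=s-d\ge1$ are fixed, $K\to\infty$, $K/n\to0$, $K\gamma=O(1)$, and $0<\gamma\le\delta\le\delta_0$. Here $\delta_0$ and $c_*$ are positive constants, sufficiently small in terms of $s$.

**(B5)** $\max(\eta,\delta)\ge n^{-1/2+\nu}$ for some fixed $\nu>0$.

The gap $\gamma$ may be arbitrarily small. Since $\delta\ge\gamma$, we always have $\max(\eta,\delta)\ge n^{-1/2}$, so (B5) excludes only a boundary regime.

We first give the two bounds on which the theorems rest. The first concerns a Gaussian covariance matrix of which one direction is marked.

**Lemma 1.** *There are $\epsilon,C>0$, depending only on $q$, with the following property. Let $q+1\le N\le n$, and let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb R^N$. Let $S$ be the second-moment matrix of $n$ independent $N(0,\Sigma)$ vectors, where*
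$$\Sigma^{-1}=I-\epsilon\sqrt{N/n}\,A,\qquad A=A',\quad\|A\|\le1.$$
*Suppose that $A$ leaves $\mathrm{span}(e_0,\dots,e_q)$ invariant and that $|A_{ab}|\le\kappa^{|a-b|}$ for $0\le a,b\le q$, where $0<\kappa\le1$. Let $\mathcal G$ be generated by the functions of $S$ that are invariant under conjugation by orthogonal matrices fixing $e_0$. Then*
$$\mathrm{sd}\{E(S_{ab}\mid\mathcal G)\}\le Cn^{-1/2}(\kappa^{a+b}+N^{-1/2}),\qquad0\le a,b\le q.$$

**Remark 1.** The entry $S_{ab}$ itself has standard deviation of order $n^{-1/2}$. When only $e_0$ is known, each step along the chain $e_0,e_1,\dots,e_q$ reduces the visible part of this fluctuation by a factor $\kappa$, down to the level $N^{-1/2}$. No structure is required of the remaining block of $A$.

**Lemma 2.** *Assume (B1), (B4) and (B5). Put*
$$\mathcal E(F)=\Lambda^{1/2}T(F)\Lambda^{1/2}-F(\log\Lambda),\qquad b_*=\frac{\min(K,h/\gamma)}{nh^2}.$$
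*Fix $C'>0$, and take suprema over $F\in\mathcal F(x_0)$ and over $x_0$ within $C'$ of $\{x_k:k\in\mathcal A\}$. For deterministic real unit vectors $v,\tilde v$,*
$$\sup|\tilde v'\mathcal E(F)v|=O_p\{1/(\sqrt n\,h)\},\qquad\sup|\mathcal E(F)v|=O_p(b_*^{1/2}),$$
*with tail bounds uniform in the model and in $v,\tilde v$.*

### Main results

Define
$$\rho_H=\frac{(1+\eta/\delta)^{2q}}{\sqrt n\,\delta},\qquad\rho_s=\frac{(1+\eta/\delta)^{2q-1}}{\sqrt n\,\delta},\qquad\rho_u=\frac{\min(K,\delta/\gamma)^{1/2}}{\sqrt n\,\delta}.$$
When $s$ is only an upper bound for $|\mathcal A|$, let $\hat s$ be the smallest size of a candidate with $\mathcal D\le\rho_s^{-1/2}/(\sqrt n\,h)$.

**Theorem 1.** *Under (B1)–(B4), there are $c,C>0$ such that the following hold for large $n$, with infima over all estimators.*

*(i) Loadings:* $\inf\sup_{\mathcal P_s}P\{L_H\ge c\min(1,\rho_H)\}\ge1/4$.

*(ii) Number of active scores: if $\rho_s\ge C$, then* $\inf_{\tilde s}\sup_{\mathcal P_{s-1}\cup\mathcal P_s}P(\tilde s\ne|\mathcal A|)\ge1/4$.

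*(iii) Scores:* $\inf\sup_{\mathcal P_s}P\{L_u\ge c\min(1,\rho_u)\}\ge1/4$.

*(iv) Ranks: if $\sqrt n\,\gamma\le c$, then* $\inf_{\tilde{\mathcal A}}\sup_{\mathcal P_s}P(\tilde{\mathcal A}\ne\mathcal A)\ge1/4$.

*These bounds remain valid when the law of $Y$ given $f$, and hence the link and the components, is fixed and known.*

**Theorem 2.** *Under (B1)–(B5), with fully observed curves, the estimators defined above satisfy the following.*

*(i) $L_H=O_p\{\min(1,\rho_H)\}$ uniformly over $\mathcal P_s$.*

*(ii) If $\rho_s\to0$, then $P(\hat s=|\mathcal A|)\to1$ uniformly over $\bigcup_{d\le s'\le s}\mathcal P_{s'}$.*

*(iii) If $\rho_u\to0$, then $L_u=O_p(\rho_u)$ uniformly over $\mathcal P_s$.*

Three cases illustrate the rates.

**Case 1.** The gap and moment conditions of Zhong et al. give $\lambda_k\lesssim1/k$, and hence log-gaps at least of order $K^{-c_0}$. Take $\gamma=\delta\asymp K^{-c_0}$ with their growth condition on $K$. Then $\rho_H\asymp\rho_u\asymp K^{c_0}/\sqrt n$. For the active loadings and scores in our setting, the exponent $c_0+3$ can therefore be reduced to $c_0$, and no further.

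**Case 2.** Take $\gamma\asymp1/K$ and $\delta=\Delta/K$. Then
$$\rho_u\asymp\frac{K}{\sqrt{n\Delta}},\qquad\rho_H\asymp\frac{\Gamma^{1/2}}{\Delta}\Big(1+\frac\Gamma\Delta\Big)^{2q},\qquad\rho_s\asymp\frac{\Gamma^{1/2}}{\Delta}\Big(1+\frac\Gamma\Delta\Big)^{2q-1}.$$
This gives the table in Section 1. The score rate is smaller than the unsupervised benchmark $K/\sqrt n$ by a factor $\sqrt\Delta$.

**Case 3.** Take $\gamma\le(nK)^{-1/2}$ and $K\ge n^{2\nu}$, so that the inactive eigenvalues may be nearly tied. The threshold for $\delta$ is $\sqrt{K/n}$ for the scores. It is smaller by a factor $K^{1/(4q+2)}$ for the loadings, and by a factor $K^{1/(4q)}$ for the count.

**Remark 2.** Root-$n$ estimation of $H_1$, as in an oracle property, is possible uniformly over $\mathcal P_s$ if and only if $\delta$ is bounded away from zero. In that case it is possible for every $K=o(n)$, however small $\gamma$ is.

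## 4. Concluding Remarks

Theorem 1 also applies to curves sampled at discrete times with independent noise, since such data can be simulated from the complete curves. Denser sampling therefore cannot remove these limits. Theorem 2 shows that an analysis which first recovers the scores cannot reach the optimal range for the loadings.

Our estimators use fully observed Gaussian curves and the parameters of the class. We make no claim about computational cost, adaptation, growing $s$, or the estimation of $g$ and the $\psi_j$.

## Supplementary Material

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $U$ be an $n\times N$ standard Gaussian matrix with $N\le n$, and let $W=U'U/n$. We use three facts.

- For smooth $\Psi$ and $p\ge2$, we have the Poincaré inequality $\|\Psi(U)-E\Psi(U)\|_p\le C_p\||\nabla\Psi|\|_p$ (Pisier, 1986).
- With probability at least $1-2e^{-t^2/2}$, all singular values of $U$ lie within $\sqrt N+t$ of $\sqrt n$ (Davidson and Szarek, 2001).
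- If $d\Psi=\mathrm{tr}(M\,dW)$, the chain rule gives $|\nabla\Psi|\le2n^{-1/2}\|W\|^{1/2}\|M\|_F$.

### S1. Proof of Lemma 1

Put $X=\sqrt{n/N}(S-I)$ and $[\Psi]=\mathrm{sd}\{E(\Psi\mid\mathcal G)\}$. This seminorm satisfies
$$[\Psi_1\Psi_2]\le|E\Psi_1|[\Psi_2]+|E\Psi_2|[\Psi_1]+\|\Psi_1-E\Psi_1\|_4\|\Psi_2-E\Psi_2\|_4.\tag{S1}$$
A *word* $w$ is a product of $|w|$ factors, each equal to $A$ or $X$. The empty word is $I$.

**Concentration.** Take $\epsilon\le1/2$. The singular value bound gives $\|X\|\le C(1+t^2/N)$ with probability at least $1-2e^{-t^2/2}$. Hence the $L^{4(N+2)}$ norm of $\|X\|$ is bounded by an absolute constant.

Let $|w|=p$. The gradient of $w_{ab}$ with respect to $U$ has norm at most $CpN^{-1/2}(1+\|X\|)^p$. The corresponding bound for $\mathrm{tr}\,w$ is $\sqrt N$ times larger. Thus, for $1\le p\le N+2$ and an absolute constant $C_1\ge1$,
$$\big\|\|w\|\big\|_4+\sqrt N\|w_{ab}-Ew_{ab}\|_4+\|\mathrm{tr}\,w-E\,\mathrm{tr}\,w\|_4\le C_1^p.\tag{S2}$$

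**Loop equation.** With respect to a conjugation-invariant measure, $X$ has density $\exp\{N\epsilon\,\mathrm{tr}(AX)/2\}$. Let $B$ be antisymmetric with $Be_0=0$. Let $\partial_B$ denote differentiation along $X\mapsto e^{tB}Xe^{-tB}$, and put $\mathcal C=XA-AX$. This flow preserves $\mathcal G$-measurable functions, so integration by parts gives
$$E\{\partial_B\Psi+\tfrac12N\epsilon\,\Psi\,\mathrm{tr}(B\mathcal C)\mid\mathcal G\}=0.$$
For a word, $\partial_Bw=\sum_{w=w_1w_2}\varsigma\,w_1Bw_2$, where
$$\varsigma=1_{\{w_2\text{ begins with }X\}}-1_{\{w_1\text{ ends with }X\}}.$$

Fix $a\ge1$ and a word $w$ of length $p\le N$ that begins with $X$. Take $B=e_ie_a'-e_ae_i'$ and $\Psi=w_{ib}$, and sum over $i\ge1$. With $P=I-e_0e_0'$, we obtain
$$E\Big(\sum_{w=w_1w_2}\varsigma\big\{\mathrm{tr}(Pw_1)(w_2)_{ab}-(w_1'Pw_2)_{ab}\big\}+N\epsilon(\mathcal CPw)_{ab}\ \Big|\ \mathcal G\Big)=0.$$
Divide by $N$ and replace $\mathrm{tr}(Pw_1)/N$ by $\bar t(w_1)=E\,\mathrm{tr}(w_1)/N$. The splitting with $w_1$ empty has $\varsigma=\bar t=1$. Consequently, $w_{ab}$ has the same conditional expectation given $\mathcal G$ as
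$$-\sum_{w_1\text{ nonempty}}\varsigma\,\bar t(w_1)(w_2)_{ab}-\epsilon(\mathcal Cw)_{ab}+\epsilon\,\mathcal C_{a0}w_{0b}+r.\tag{S3}$$
By (S2), $|\bar t(w_1)|\le C_1^{|w_1|}$ and $\|r\|_2\le C_2^p/N$ for an absolute constant $C_2\ge C_1$.

**Contraction.** Set $R=\max\{5C_2,4(q+1)\}$, $\epsilon=1/(200R^2)$ and $\sigma_j=\kappa^j+N^{-1/2}$. Then
$$\kappa^{|a-c|}\sigma_{c+b}\le\sigma_{a+b},\qquad\sigma_a\sigma_b\le3\sigma_{a+b},\qquad\sum_{j\ge1}(C_1/R)^j\le\tfrac14.$$
Taking maxima over $0\le a,b\le q$ and $|w|\le N+2$, define the finite numbers
$$M=\max\frac{|Ew_{a0}|}{R^{|w|}\sigma_a},\qquad V=\max\frac{\sqrt N\,[w_{ab}]}{R^{|w|}\sigma_{a+b}}.$$
By (S2), either ratio is at most $1$ if $w$ is empty, if $|w|>N$, or if both matrix indices are zero. Otherwise we may assume $a\ge1$, since the transpose of a word is a word.

If $w=A\tilde w$, then $w_{ab}=\sum_{c\le q}A_{ac}\tilde w_{cb}$. The two ratios are then at most $M/4$ and $V/4$.

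If $w$ begins with $X$, take expectations in (S3) with $b=0$, and bound the covariance of $\mathcal C_{a0}$ and $w_{00}$ by (S2). The first ratio is at most $M/4+4\epsilon R^2M+2$. Thus $M\le M/2+2$, and so $M\le4$.

Next apply $[\,\cdot\,]$ to (S3), using (S1) for the product. The second ratio is at most
$$V/4+(2+12M)\epsilon R^2V+2\le V/2+2.$$
Hence $V\le4$. Taking $w=X$ and using $[S_{ab}]=\sqrt{N/n}\,[X_{ab}]$ proves the lemma. ∎

### S2. Proof of Theorem 1

**Construction.** Work in a fixed $K$-dimensional function space. Let the coordinate vector $\xi$ have covariance $\Sigma\oplus\Sigma^\circ$, where $\Sigma$ has order $N\le K-d+1$ and $\Sigma_{00}=1$. The matrix $\Sigma^\circ$ is fixed and diagonal, with entries below $1/10$ whose logarithms are $\delta$ apart.

Let $f_1=e_0'\xi$, and let $f_2,\dots,f_d$ be standardized coordinates of the second block. Fix the law of $Y$ given $f$. The law of all other data given the first block is then free of $\Sigma$. Therefore the second-moment matrix $S$ of that block is sufficient.

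Take
$$\Sigma_t=(I_{q+1}+C_3\delta J_t)\oplus\Sigma_*,\qquad0\le t\le1,$$
with $\Sigma_*$ diagonal. Let $J^\circ$ be the adjacency matrix of the path $0,1,\dots,q$. We use two families:
$$\text{(a) }J_t=J^\circ+te_qe_q',\qquad\text{(b) }J_t=J^\circ+3e_qe_q'-t(e_{q-1}e_q'+e_qe_{q-1}').$$
An eigenvalue $\vartheta$ of $J_t$ with unit eigenvector $v$ gives a column of $H$ with squared norm $(1+C_3\delta\vartheta)v_0^2$. The directions of $\Sigma_*$ are inactive.

A symmetric tridiagonal matrix with nonzero off-diagonal entries has simple eigenvalues, and its eigenvectors have nonzero first and last coordinates. Thus (a) has $s$ active scores for all $t$. Family (b) has $s$ at $t=0$ and $s-1$ at $t=1$, and its eigenvalues remain simple at $t=1$. By compactness, we can choose $C_3$, and then $\delta_0$ and $c_*$, so that these models satisfy (B2) and the log-eigenvalues of $I+C_3\delta J_t$ are $2\delta$ apart.

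To compare two values of $t$, choose distinct log-eigenvalues for $\Sigma_*$ from $\{3\gamma j:1\le j\le N+q+1\}$. Omit the at most $2(q+1)$ points that lie within $\gamma$ of a log-eigenvalue of either tridiagonal block. Both models then satisfy (B1), and $\|I-\Sigma_*^{-1}\|\le6N\gamma$.

**Information.** Let $\bar P_t$ be the mixture obtained by conjugating $\Sigma_t$ by a Haar orthogonal matrix fixing $e_0$. Conjugation changes neither the spectrum nor $H$. The score of this mixture is $E_t(\dot\ell_t\mid\mathcal G)$, where
$$\dot\ell_t=\tfrac n2\mathrm{tr}\{\Sigma_t^{-1}\dot\Sigma_t\Sigma_t^{-1}(S-\Sigma_t)\}.$$
The mixed and unmixed laws agree on $\mathcal G$. Hence
$$\mathrm{TV}(\bar P_0,\bar P_{t_1})\le\tfrac12\int_0^{t_1}[\dot\ell_t]\,dt,\qquad[\dot\ell_t]\le\mathrm{sd}(\dot\ell_t)\lesssim\sqrt n\,\delta.\tag{S4}$$

Take $N=\max\{q+1,\lfloor(\epsilon/6)^2n\eta^2\rfloor\}$, which is admissible since $n\eta^2\le K$. Let $j=2q$ in (a) and $j=2q-1$ in (b). We claim that
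$$[\dot\ell_t]\lesssim\sqrt n\,\delta\,(1+\eta/\delta)^{-j}+(1+\eta/\delta)^{-1}.\tag{S5}$$
If $\eta/\delta$ or $n\eta^2$ is bounded by a constant, this follows from (S4). Suppose that both exceed a large constant. Then $N\asymp n\eta^2$, and $\eta\le1/(n\gamma)$ gives $6N\gamma\le\epsilon\sqrt{N/n}$. By the Neumann series,
$$|(I-\Sigma_t^{-1})_{ab}|\le(C\delta)^{\max(1,|a-b|)},\qquad a,b\le q.$$
Lemma 1 therefore applies with $\kappa=C_4\delta/\eta\le1/(q+1)$, and $|(\Sigma_t^{-1})_{ab}|\le2\kappa^{|a-b|}$. The nonzero entries of $\dot\Sigma_t$ are $O(\delta)$ and have index sum $j$. Expanding $\dot\ell_t$ in the entries $S_{ab}$ gives
$$[\dot\ell_t]\lesssim\sqrt n\,\delta(\kappa^j+N^{-1/2}),$$
which is (S5).

**Part (i).** In family (a), (S5) gives $[\dot\ell_t]\lesssim\rho_H^{-1}+1$. The total variation distance is thus at most $1/2$ for $t_1=c\min(1,\rho_H)$.

Let $(\vartheta_t,v)$ be the top eigenpair of $J_t$. Let $p_l$ be the characteristic polynomial of the path with $l$ vertices, with $p_0=1$. The eigenvector recursion gives $v_0^{-2}=\sum_{l=0}^qp_l(\vartheta_t)^2$. By interlacing, $\vartheta_t$ exceeds all zeros of these polynomials, and $\dot\vartheta_t=v_q^2>0$. Hence $dv_0^2/dt\le-c$ on $[0,1]$.

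For small $\delta_0$, the same holds for $(1+C_3\delta\vartheta_t)v_0^2$. The norms of the first column of $H_1$ under the two hypotheses therefore differ by at least $ct_1$. Le Cam's two-point bound proves (i).

**Part (ii).** Since $\eta+\delta\ge n^{-1/2}$, we have $\rho_s\le(1+\eta/\delta)^{2q}$. In family (b), (S5) then gives $[\dot\ell_t]\lesssim\rho_s^{-1}+\rho_s^{-1/(2q)}$. For $\rho_s\ge C$, it follows that $\mathrm{TV}(\bar P_0,\bar P_1)\le1/2$, which proves (ii).

**Part (iii).** Use $J^\circ$, and let $\Sigma_*$ have order $N'=\max\{C_5,\lfloor\min(K/2,\delta/\gamma)\rfloor\}$ for a large integer $C_5$. Then $\Sigma$ is well conditioned and $\|\Sigma-I\|\lesssim\delta$.

Take $e^{cN'}$ unit vectors $y$ in this inactive block that are $1/2$ apart. Let $\mathsf O_y$ rotate the plane of $e_q$ and $y$ by an angle $t\le1/2$. It fixes $e_0$, and $\|\mathsf O_y\Sigma\mathsf O_y'-\Sigma\|_F\lesssim t\delta$. The pairwise Kullback–Leibler divergences of the resulting models are therefore $O(nt^2\delta^2)$.

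The top active eigenvectors $\mathsf O_yv$ are $ct$ apart, even up to sign, because $v_q\neq0$. Fano's inequality with $t=c\min\{1,\sqrt{N'}/(\sqrt n\,\delta)\}$ proves (iii).

**Part (iv).** Use $J^\circ$ and $N=q+2$. Place the inactive log-eigenvalue either $\gamma$ above or $\gamma$ below the top active one. The two active sets differ, and the divergence is $O(n\gamma^2)$. Pinsker's inequality and Le Cam's bound complete the proof. ∎

### S3. Proof of Lemma 2

For now let $z=e^{x+i\theta}$ with $h\le\theta\le1$. Write
$$S=\Lambda^{1/2}W\Lambda^{1/2},\qquad D=z\Lambda^{-1},\qquad G=(W-D)^{-1}=\Lambda^{1/2}(S-z)^{-1}\Lambda^{1/2}.$$
Let $\ell_j$ be the eigenvalues of $S$. The matrix $W^{1/2}GW^{1/2}$ has eigenvalues $\ell_j/(\ell_j-z)$, with real orthonormal eigenvectors that do not depend on $z$. In particular, $1-\hat\alpha=n^{-1}\{K+\mathrm{tr}(DG)\}$. Put
$$\hat b=-\frac{\mathrm{Im}\,\hat\alpha}{\sin\theta}=\frac1n\sum_j\frac{\ell_j|z|}{|\ell_j-z|^2},\qquad\alpha=E\hat\alpha,\qquad b=E\hat b.$$
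For $\ell>0$ and $\arg\omega\in[\theta,3\theta]$, elementary estimates give
$$\Big|\frac\ell{\ell-\omega}\Big|^2\le4+\frac{2\ell|\omega|}{|\ell-\omega|^2},\qquad\frac{\ell|\omega|}{|\ell-\omega|^2}\lesssim\frac1{\log^2(\ell/|\omega|)+\theta^2}.\tag{S6}$$
Also $d\hat\alpha=n^{-1}\mathrm{tr}(GDG\,dW)$ and $|\partial_x\hat\alpha|\le\hat b$. Hence, on $\Omega=\{\|W-I\|\le1/2\}$,
$$\|G\|\lesssim\frac1\theta,\quad\|G\|_F^2\lesssim K+n\hat b,\quad|1-\hat\alpha|^2\lesssim\frac Kn(1+\hat b),\quad|\nabla\hat\alpha|^2\lesssim\frac{\hat b}{n^2\theta^2}.\tag{S7}$$

We have $P(\Omega^c)\le2e^{-cn}$. Uniformly in $x$, the quantities whose moments we take are bounded by fixed polynomials in $n$, $\|W\|$ and $\|W^{-1}\|$. Their moments grow at most polynomially, because
$$v'W^{-1}v\sim n|v|^2/\chi^2_{n-K+1}\quad\text{for fixed }v.\tag{S8}$$
Events of probability smaller than every power of $n$ therefore contribute negligible terms, which we omit.

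**Step 1: bounding $b$.** The Poincaré inequality and (S7) give
$$\|\hat\alpha-\alpha\|_p\lesssim(n\theta)^{-1}\big(b+\|\hat\alpha-\alpha\|_p/\theta\big)^{1/2}.$$
Solving this inequality yields
$$\|\hat\alpha-\alpha\|_p\le C_p\{\sqrt b/(n\theta)+1/(n^2\theta^3)\}.\tag{S9}$$
Gaussian integration by parts gives $E\{(W-\hat\alpha)G\}=-n^{-1}E(GWG)$. With $\Pi=(\alpha-D)^{-1}$, it follows that
$$EG-\Pi=\Pi\,E\{(\alpha-\hat\alpha)G+n^{-1}GWG\}.\tag{S10}$$

Suppose that $b\le1$. Then $\alpha=1+o(1)$, and $\omega=z/\alpha$ has argument in $[\theta,3\theta]$. By (B1), (S6) and $\theta\ge\gamma$,
$$b_0:=\frac1n\sum_k\frac{\lambda_k|\omega|}{|\lambda_k-\omega|^2}\lesssim\frac{\min(K,\theta/\gamma)}{n\theta^2}\le b_*\le\frac\eta h\le\frac1{C_0}.$$
Thus $\|\Pi\|\lesssim1/\theta$ and $\|D\Pi\|_F^2\lesssim n$. Multiply (S10) by $D/n$ and take traces. By (S7), (S9) and the Cauchy–Schwarz inequality,
$$1-\alpha=\frac1n\sum_k\frac{\lambda_k}{\lambda_k-\omega}+O\Big(\frac1{n\theta}\Big).$$
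Taking imaginary parts gives $b\lesssim b_0+1/(n\theta^2)\lesssim b_*$, with absolute constants.

For large $C_0$, therefore, $b\le1$ implies $b\le1/20$. At $\theta=1$ we have $b\lesssim K/n$. By continuity in $\theta$, the bounds $b\le1/20$ and $b\lesssim b_*$ hold down to $\theta=h$, for every $x$. From now on, $\theta=h$.

**Step 2: the contour.** Since $1/(nh^2)\le b_*\le1$, (S9) gives $\|\hat\alpha-\alpha\|_p\le C_p\sqrt{b_*}/(nh)$. Let $\mathcal I$ be the $2\log n$-neighborhood of $\{x_k:k\in\mathcal A\}$. Both $\hat\alpha$ and $\alpha$ are $O(n)$-Lipschitz in $x$. Markov's inequality, (B5) and a grid of mesh $n^{-3}$ show that
$$\sup_{x\in\mathcal I}|\hat\alpha-\alpha|\le\sqrt{b_*/n}\tag{S11}$$
outside an event of probability smaller than every power of $n$. On (S11), throughout $\mathcal I$,
$$\hat b\le\min(Cb_*,\tfrac1{10}),\quad\mathrm{Re}\,\hat\zeta=x+o(1),\quad h\le\mathrm{Im}\,\hat\zeta\le2h,\quad|d\hat\zeta/dx-1|\le\tfrac15.$$

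Let $\hat\Pi=(\hat\alpha-D)^{-1}$. The diagonal entries of $\hat\alpha\hat\Pi$ are $(1-e^{\hat\zeta-x_k})^{-1}$. Extend the curve in (2.3) horizontally to infinity, and apply the residue theorem between it and its mirror image. The extensions contribute $O(1/n)$, so
$$\frac1\pi\,\mathrm{Im}\int_{x_0-\log n}^{x_0+\log n}F(\hat\zeta)\,\hat\alpha\hat\Pi\,\frac{d\hat\zeta}{dx}\,dx=F(\log\Lambda)+O(1/n)$$
in operator norm. Put $\varpi(x)=\sum_{k\in\mathcal A}e^{-|x-x_k|}$. We have $\int|F(\hat\zeta)|\,dx\lesssim h$ and $|F(\hat\zeta)|\lesssim\varpi(x)$. By the Cauchy–Schwarz inequality,
$$\sup|\tilde v'\mathcal E(F)v|^2\lesssim h\int_{\mathcal I}\varpi\,|\tilde v'(G-\hat\Pi)v|^2dx+n^{-2}.\tag{S12}$$
The same bound holds with $\tilde v'$ deleted from both sides.

**Step 3: the integrand.** By (S9) and (S10),
$$|(EG-\Pi)v|^2\lesssim(nh^2)^{-2}E|Gv|^2.$$
In particular, $|\Pi v|^2\lesssim E|Gv|^2$. The Poincaré inequality gives $\mathrm{var}(\tilde v'Gv)\lesssim n^{-1}E(|G\tilde v|^2|Gv|^2)$. We use this for one $\tilde v$, and also sum it over an orthonormal basis. Since $K\gamma=O(1)$ implies $K/n\lesssim b_*$, we obtain
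$$E|\tilde v'(G-\Pi)v|^2\lesssim\frac{E|Gv|^2}{nh^2},\qquad E|(G-\Pi)v|^2\lesssim b_*E|Gv|^2.$$
On (S11), the identity $\hat\Pi-\Pi=(\alpha-\hat\alpha)\hat\Pi\Pi$ gives $|(\hat\Pi-\Pi)v|^2\lesssim(nh^2)^{-1}E|Gv|^2$.

Finally, (S6) and the spectral decomposition of $W^{1/2}GW^{1/2}$ give $\int\varpi|Gv|^2dx\lesssim1/h$ on $\Omega$. Substitution in (S12) and Markov's inequality prove both assertions. ∎

### S4. Proof of Theorem 2

We begin with a deterministic stability bound.

**Lemma 3.** *Let $\mu^\circ$ and $\mu^*$ be candidates of sizes $s',s^*\le s$, with atoms $(y_j,\beta_j)$ and $(y_l^*,\beta_l^*)$. Suppose that $\|\mu^\circ(F)-\mu^*(F)\|\le\varepsilon$ for all $F\in\bigcup_j\mathcal F(y_j)$. There are $c,C>0$, depending only on $s$ and $c_*$, such that:*

*(a) if $\varepsilon(h/\delta)^{2q}\le c$, then $s^*\ge s'$;*

*(b) if $s^*=s'$ and $\rho:=\varepsilon(h/\delta)^{2q+1}\le c$, then $|y_j^*-y_j|\le C\delta\rho$ and $\min_\pm|\beta_j^*\mp\beta_j|\le C\rho$ for all $j$.*

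*Proof.* Construct $a_j$ and $\pi_j$ from $\mu^\circ$. By the Cauchy–Binet formula, the squared determinants of the $d$-sets containing $j$ sum to $1-\det(I-\beta_j\beta_j')=|\beta_j|^2$. Hence $|a_j|\le C$.

The product in $\pi_j$ has at most $q$ factors, each bounded by $(h/\delta)(1+|\zeta-y_j|/h)$. Consequently, $\pi_j$, $\pi_i\pi_j$ and $(\zeta-y_j)\pi_i\pi_j/h$ all belong to $C(h/\delta)^{2q}\mathcal F(y_j)$.

Define the $s^*\times s'$ matrix $Q_{lj}=\pi_j(y_l^*)a_j'\beta_l^*$, and let $Y^*=\mathrm{diag}(y_l^*)$. Then
$$(Q'Q)_{ij}=a_i'\mu^*(\pi_i\pi_j)a_j,\qquad\sum_l\beta_l^*Q_{lj}=\mu^*(\pi_j)a_j,$$
$$\{Q'(Y^*-y_j)Q\}_{ij}=a_i'\mu^*\{(\cdot-y_j)\pi_i\pi_j\}a_j.$$
With $\mu^\circ$ in place of $\mu^*$, the right sides equal $1_{\{i=j\}}$, $\beta_j$ and $0$, by (2.4). Thus $Q'Q=I+O\{\varepsilon(h/\delta)^{2q}\}$, which proves (a).

In (b), $Q$ is square with bounded inverse. Therefore $|(Y^*-y_j)Qe_j|\le C\delta\rho$ and $|Qe_j|=1+O(\rho)$. Some $y_l^*$ is thus within $C\delta\rho$ of $y_j$, and all others are at least $\delta/2$ away. It follows that $Qe_j=\pm e_l+O(\rho)$. Both sets of locations are ordered and $\delta$-separated, so $l=j$. The identity for $\sum_l\beta_l^*Q_{lj}$ now gives $\pm\beta_j^*=\beta_j+O(\rho)$. ∎

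**The feature directions.** The construction of $\hat\Theta_j$ is equivariant in law under invertible linear maps of $\xi$. Hence $V_j=\Lambda^{-1/2}\hat\Theta_j$ has the law of the same statistic computed from $(u_i,Y_i)$. Write
$$V_j=H'R_j+\Xi_j,\qquad H\Xi_j=0.$$
Since $u-H'f$ is independent of $(f,Y)$, the population moments in these coordinates are $H'm_1$ and $H'M_2H$. Their sample versions have errors $O_p(\sqrt{K/n})$, by Bernstein's inequality and a net of the sphere. Condition (B3) and the Davis–Kahan inequality give
$$R_j'R_j=I+o_p(1),\qquad\|\Xi_j\|=O_p(\sqrt{K/n}).$$

The law of $\Xi_j$ is invariant under orthogonal maps of $\ker H$. For a deterministic real or complex vector $y$, therefore,
$$E(|\Xi_j'y|^2\mid\Xi_j'\Xi_j)\le\frac{\|\Xi_j\|_F^2}{K-d}|y|^2=O_p(1/n)|y|^2.\tag{S13}$$
By independence of the batches, (S8) and polarization, $\hat\Upsilon_{jk}=R_j'R_k+O_p(n^{-1/2})$ for $j\ne k$. Hence $\hat\Upsilon=R_2'R_2+O_p(n^{-1/2})$. For the orthogonal matrix $\mathsf O'=R_2(R_2'R_2)^{-1/2}$, this gives
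$$R_1\hat\Upsilon_{21}^{-1}\hat\Upsilon^{1/2}=\mathsf O'+O_p(n^{-1/2}),\qquad R_2\hat\Upsilon^{-1/2}=\mathsf O'+O_p(n^{-1/2}).\tag{S14}$$

**The spectral measure.** All bounds in this paragraph are uniform over the functions $F$ of Lemma 2. The terms $\Xi_j'F(\log\Lambda)H'$ involve only the active rows of $\Xi_j$, so they are $O_p(n^{-1/2})$ by (S13). The residue formula on $\mathrm{Im}\,\zeta=h$, together with (S13) conditionally on $\Xi_2$, gives
$$\|\Xi_1'F(\log\Lambda)\Xi_2\|^2\lesssim h\int\varpi\,\|\Xi_1'(I-z\Lambda^{-1})^{-1}\Xi_2\|^2dx=O_p\{1/(nh)\}.$$
Apply Lemma 2 conditionally on $V_1,V_2$, and use (S14). We obtain
$$\tilde\mu(F)=\mathsf O\mu(F)\mathsf O'+O_p\{1/(\sqrt n\,h)\},\tag{S15}$$
$$\Lambda^{1/2}T(F)B_2=F(\log\Lambda)H'\mathsf O'+O_p(b_*^{1/2}).\tag{S16}$$

**Localization.** Since $\|W-I\|=o_p(1)$, monotonicity of the matrix inverse gives, uniformly in $x$,
$$\hat\phi(x)=\sum_{k\in\mathcal A}\frac{|H_{\cdot k}|^2}{1+e^{x-x_k}}+o_p(1).$$
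Note that $1/2-1/(1+e)>1/5$. With probability tending to one, $\hat{\mathcal X}$ therefore contains all active $x_k$ and lies within a fixed distance of them. By (S15), the candidate $\mu^\circ=\mathsf O\mu\mathsf O'$ satisfies $\mathcal D(\mu^\circ)=O_p\{1/(\sqrt n\,h)\}$.

**Part (i).** By the triangle inequality, Lemma 3 applies to $\mu^\circ$ and $\hat\mu$ with $\varepsilon=O_p\{1/(\sqrt n\,h)\}$. Since $L_H\le2$ always, part (b) gives
$$L_H\lesssim\min\{1,\varepsilon(h/\delta)^{2q+1}\}=O_p\{\min(1,\rho_H)\}.$$

**Part (ii).** Since $\rho_s\to0$, the candidate $\mu^\circ$ meets the threshold defining $\hat s$ with probability tending to one. Any other candidate that meets it satisfies the hypothesis of Lemma 3 with $\varepsilon(h/\delta)^{2q}\lesssim\rho_s^{1/2}\to0$. By part (a), it cannot have smaller size.

**Part (iii).** If $\rho_u\to0$, then $\eta=o(\delta)$. Hence eventually $h=\delta$, $b_*=\rho_u^2$ and $\rho_H\lesssim\rho_u$. Moreover, $\hat\pi_j\in C\mathcal F(\hat y_j)$, and $\hat\pi_j$ is $O(1/\delta)$-Lipschitz on the real line. Lemma 3(b) and (2.4) give
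$$\hat\pi_j(\log\Lambda)H'\mathsf O'\hat a_j=\pm e_{k_j}+O_p(\rho_H).$$
By (S16), $\min_\pm|\Lambda^{1/2}\hat\chi_j\mp e_{k_j}|=O_p(\rho_u)$. The maximum of the left side over $j$ is $L_u$. ∎
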